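# Tight Hardness of Verifiable Learning for Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifiable learning avoids the NP-hardness of robustness verification by training restricted tree ensembles, such as large-spread or well-typed ensembles. We show that, in the worst case, these restrictions make training intractable instead. Suppose that data with $d$ Boolean features are classified perfectly by a large-spread ensemble of depth two. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm can guarantee a large-spread or well-typed ensemble of accuracy $1/2+d^{-1/2+\varepsilon}$, for any $\varepsilon>0$. This holds even if the output may have arbitrary depth, real-valued leaves and polylogarithmically small spread. The exponent is optimal: we give a polynomial-time algorithm that trains a large-spread ensemble of accuracy and robustness $1/2+\Omega(1/\sqrt{d\log d})$. On the same data, an unrestricted ensemble of accuracy and robustness $1-1/d$ can be trained in polynomial time.

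## 1 Introduction

Robustness verification for tree ensembles is NP-hard [4]. Calzavara, Cazzaro, Pibiri and Prezza [1] proposed to train only *large-spread* ensembles, in which different trees use distant thresholds on each feature, and showed that these can be verified in polynomial time. The approach was later extended to boosted ensembles [2], and most recently to the larger class of *well-typed* ensembles [3].

The training side of this programme is less well understood. The algorithms of [1–3] return models that belong to the intended class, but their accuracy is assessed only by experiment. Theorem 2 of [1] shows that it is NP-hard to select a large-spread subset of prescribed size from a given forest. That result concerns one training strategy and does not involve accuracy. The same paper describes other strategies and leaves their study to future work.

We determine how much any strategy can guarantee. Fitting the training set is easy, because a single tree can memorize it and a single tree is always large-spread. The question is whether an efficient algorithm can find a verifiable ensemble that generalizes, given that a small and perfect one exists.

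**Contributions.**

1. We prove that no efficient algorithm can guarantee accuracy $1/2+d^{-1/2+\varepsilon}$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The perfect model belongs to the original class of [1], while the output may belong to any class of [1–3] (Section 3).
2. We match the exponent with a training algorithm for large-spread ensembles. We also show that the same data are easy to learn without the spread condition (Section 4).

## 2 Background

| Symbol | Meaning |
|---|---|
| $d$ | Number of features |
| $k$ | Budget of the attacker |
| $r$, $s$ | Bounds on the load and the size of a forest |
| $\partial_fF$ | Discrete derivative of $F$ in feature $f$ |
| $K$, $B$ | Number of cells in the reduction, and $B=d/K$ |

*Table 1: Main notation.*

### 2.1 Tree Ensembles and Robustness

An internal node of a decision tree tests whether a feature is at most a threshold, and a leaf holds a real score. An *ensemble* predicts $+1$ if the scores of its trees add up to at least a given constant, and $-1$ otherwise. A *voting* ensemble takes the majority of an odd number of trees with scores $\pm1$. As in [1], a tree may be a single leaf.

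We fix an attacker who can add any perturbation of $L_p$-norm at most $k$, for constants $1\le p\le\infty$ and $0<k<1/2$. *Accuracy* is the probability of a correct prediction. *Robustness* is the probability that the prediction is correct under every such perturbation.

The *spread* of an ensemble is the least distance between the thresholds of two nodes that test the same feature in different trees, or $\infty$ if there are no such nodes. The ensemble is *large-spread* if its spread exceeds $2k$.

We define the *path spread* in the same way, but count only pairs of nodes that some instance traverses together. It is at least the spread. The compatibility rule for well-typed ensembles [3, Definition 4] permits close thresholds only under contradictory path conditions. Hence every class of [1–3] has path spread greater than $2k$.

### 2.2 Supervised Learning

A distribution on $\{0,1\}^d\times\{\pm1\}$ is *realizable* if some large-spread voting ensemble of depth at most two has accuracy 1 on it. A training algorithm is a randomized algorithm that receives independent samples and outputs an ensemble. It *guarantees* a property if, for all large $d$ and all realizable distributions, its output has the property with probability at least $2/3$.

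On Boolean data the attacker cannot cross the threshold $1/2$. For ensembles that use only this threshold, robustness therefore equals accuracy.

### 2.3 Label Cover

A Label Cover instance $\Gamma$ consists of a bipartite multigraph $(U,V,E)$, an alphabet $[R]$, and a map $\pi_e:[R]\to[R]$ for each edge. A labeling $\sigma:U\cup V\to[R]$ satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. The value $\mathrm{val}(\Gamma)$ is the largest fraction of edges satisfied by a labeling. Let $n$ bound $|U\cup V|$, $|E|$ and $R$.

**Fact 1** ([5, Corollary 1.4], building on [6]). *For every constant $C$, it is NP-hard to distinguish value $1$ from value at most $(\log n)^{-C}$.*

**Fact 2** (PCP theorem and parallel repetition [7]). *For every constant $\alpha<1$, distinguishing value $1$ from value at most $2^{-(\log n)^\alpha}$ is NP-hard under quasi-polynomial-time reductions.*

The maps in [5] may be partial. To make them total, copy each edge $n$ times and send the undefined values of each copy to a new label private to that copy. This increases the value by at most $1/n$.

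## 3 Hardness of Training

**Theorem 1.** *Fix $0<\varepsilon<1/2$ and $\kappa\ge1$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time training algorithm guarantees an ensemble with path spread at least $(\log d)^{-\kappa}$ and accuracy at least $1/2+d^{-1/2+\varepsilon}$. Unless NP has randomized quasi-polynomial-time algorithms, the same holds for path spread at least $2^{-(\log d)^{1-\varepsilon}}$.*

We describe the reduction here and prove its soundness in Appendix A. In both places we write the feature values $0,1$ as $-1,+1$.

### 3.1 Key Intuitions

A *block* consists of an *anchor* bit $a$ and a vector $x\in\{\pm1\}^R$. Its *ballot* is the vector $ax$. A tree of depth two can output any one coordinate of the ballot, which amounts to choosing a label. An unrestricted ensemble can hedge between labels by using many trees per block. A spread condition lets only a few trees read the anchor, so it forces a short list of labels.

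We group blocks into *cells*, each of which hides a sign. A satisfying labeling recovers this sign exactly. If $\Gamma$ has small value, every admissible ensemble makes a noticeable error.

We then take $K$ cells, cancel their signs with $K$ extra bits, and flip one extra bit to set the class. Exact cancellation reveals the class. Otherwise, errors of total order $\sqrt K$ hide it. The extra bits are shuffled, so a tree cannot compare one of them with its own cell.

### 3.2 Cells

Given $\Gamma$ and positive integers $r,h$, put
$$L=2rh^2,\qquad g=L+1,\qquad M=600g^3.$$
For each vertex of $\Gamma$, a cell contains $g+1$ rows of $M$ blocks.

To *split* a vector $z\in\{\pm1\}^R$, choose independently for each coordinate $i$ a uniform sequence of $g$ signs with sum $z_i$. This is possible because $g$ is odd, and it produces $g$ vectors with sum $z$.

We sample the content $\xi$ of a cell and its sign $c$ as follows.

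1. Choose an edge $e=(u,v)$, a sign $c$ and a vector $z\in\{\pm1\}^R$, independently and uniformly.
2. Independently choose a uniform block in each row of $v$ and in each of the first $g$ rows of $u$. These $2g+1$ blocks are *active*, and all others are *idle*.
3. Let $j_0$ be a uniformly chosen active block of $v$, and let $P$ be the set of the other $g$. Let $j_l$ be the active block in row $l$ of $u$, and put $Q=\{j_0,j_1,\dots,j_g\}$.
4. Split $c\mathbf 1$ to obtain the ballots of $P$. Give $j_0$ the ballot $z$. Split $(-z_{\pi_e(i)})_{i\in[R]}$ to obtain the ballots of $j_1,\dots,j_g$. Give every idle block the ballot $\mathbf 1$.
5. Choose all anchors $a_j$ independently and uniformly, and let $x_j$ be $a_j$ times the ballot of $j$.

Only the pairs $(a_j,x_j)$ are features.

### 3.3 The Data Distribution

Draw $K$ independent cells $(\xi_i,c_i)$ and a uniform permutation $\mu$ of $[K]$. Define the *counterweights* $w_j=-c_{\mu(j)}$, and let $X=(\xi_1,\dots,\xi_K,w)$. This instance has $d=BK$ features, where
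$$B=1+|U\cup V|\,(g+1)M(R+1).$$
Write $X^j$ for $X$ with $w_j$ negated. The distribution $\mathcal D_\Gamma$ picks a uniform $J\in[K]$ and outputs $X^J$ with class $y=-w_J$.

**Lemma 1.** *If $\mathrm{val}(\Gamma)=1$, then $\mathcal D_\Gamma$ is realizable, by an ensemble of robustness $1$ whose trees share no features.*

*Proof.* Let $\sigma$ satisfy every edge. For each block $j$ of each vertex $q$, take the tree of depth two that outputs $a_jx_{j,\sigma(q)}$. Within a cell, the votes of $P$ sum to $c$, and those of $Q$ sum to $z_{\sigma(v)}-z_{\pi_e(\sigma(u))}=0$. The idle blocks contribute their number $I$, which is fixed.

Add one stump for each counterweight, which outputs its value, and $KI+1$ leaves that vote $-1$. The total vote on $X^J$ is $2y-1$. It has the sign of $y$, and it is odd, so the number of trees is odd. All thresholds can be set to $1/2$. ∎

## 4 Training with the Optimal Exponent

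**Theorem 2.** *There are polynomial-time training algorithms that guarantee:*

1. *a large-spread voting ensemble of depth at most two, with accuracy and robustness $1/2+\Omega(1/\sqrt{d\log d})$;*
2. *an unrestricted voting ensemble of depth at most two, with accuracy and robustness at least $1-1/d$.*

### 4.1 Training Algorithm

Put $r=\lceil1/(2k)\rceil$. Let $\mathcal T$ be the set of the $O(d^3)$ trees of depth one or two with thresholds $1/2$ and scores $\pm1$. Two trees *overlap* if they share a feature. In particular, a tree overlaps a copy of itself.

Draw $d^5$ samples. By linear programming, find weights $\lambda_t\ge0$ and a bias $\beta$ with $|\beta|\le rd+1$ such that
$$\sum_{t\text{ tests }f}\lambda_t\le r\ \text{ for each feature } f,\qquad y\Big(\beta+\sum_{t\in\mathcal T}\lambda_t\,t(x)\Big)\ge1\ \text{ for each sample }(x,y).\tag{1}$$
Scaling the weights gives part 2. For part 1, run the following rounding $d$ times and keep the result that is most accurate on the samples.

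1. Fill $d$ slots independently. A slot receives $t$ with probability $p_t=\lambda_t/(6rd)$, and stays empty with the remaining probability.
2. Let $q_t$ be the sum of $p_{t'}$ over the trees $t'$ that overlap $t$. A slot holding $t$ tosses a coin with success probability $1/(2(1-q_t)^{d-1})$. It *survives* if the coin succeeds and no other slot holds an overlapping tree.
3. Let $S(x)$ be $\beta/(12r)$ plus the votes of the survivors. Draw $\zeta$ uniformly from $[-\Theta,\Theta]$, where $\Theta=20\sqrt{d\ln d}$, and return the classifier $\mathrm{sign}(S+\zeta)$.

Appendix B shows that this classifier is a large-spread voting ensemble and proves the theorem.

### 4.2 Discussion

Theorems 1 and 2 show that the best accuracy an efficient algorithm can guarantee is $1/2+d^{-1/2+o(1)}$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Boosted scores, deeper trees and typing all leave this exponent unchanged.

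The spread bound in Theorem 1 cannot be replaced by an arbitrary inverse polynomial. The ensemble of Theorem 2(2) has $O(d^4)$ trees. Giving each tree its own threshold in $(k,1-k)$ preserves robustness and yields spread $\Omega(d^{-4})$.

These are worst-case results, and they are consistent with the good experimental results of [1–3]. They also concern the model classes rather than certification as such. The ensemble of Theorem 2(2) is easy to certify on Boolean instances, because the attacker can reach none of its thresholds.

## 5 Related Work

The closest results are the hardness of pruning to a large-spread subset [1] and the hardness of verifying large-spread boosted ensembles for finite $p$ [2]. Komusiewicz et al. [15] study minimum-size ensembles that fit a training set. None of these bounds the accuracy attainable by verifiable learning, and we know of no earlier hardness result or matching guarantee for it.

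Pitt and Valiant [10] showed that restricting the form of the hypothesis can make an easy learning problem NP-hard. Label Cover has been used to rule out accuracy $1/2+\varepsilon$ for intersections of halfspaces [11] and for agnostic learning by halfspaces [12]. Koch, Strassle and Tan prove hardness results for learning single decision trees, including weak learning [13, 14]. Their hard distributions in [13] also use random sensitive neighbors. Our setting is noise-free and efficiently learnable by unrestricted ensembles, and we determine the exact exponent of the achievable advantage.

Several of our tools adapt known ideas. Lemma 2 follows the classical method for turning certificates into decision trees [16]. Lemma 3 decodes labels from short lists, as in Håstad's reductions [19]. Lemma 4 is in the spirit of sensitivity bounds for threshold functions [17]. A recent preprint [18] gives the asymptotically optimal such bound for polynomial threshold functions. We need a count of near-zero values and prove it directly. The rounding in Section 4 uses alterations, as in algorithms for sparse packing programs [20].

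## 6 Conclusion

Large-spread and well-typed ensembles make verification efficient, but in the worst case they cannot be trained efficiently to do much better than guessing, even when a perfect one of depth two exists. We determined the attainable advantage up to a factor $d^{o(1)}$. It remains open where, between $2^{-(\log d)^{1-\varepsilon}}$ and $d^{-4}$, the required spread becomes small enough for accurate training. Section 4.2 also suggests studying conditions that constrain thresholds only near the data.

## References

1. S. Calzavara, L. Cazzaro, G. E. Pibiri, N. Prezza. Verifiable learning for robust tree ensembles. CCS 2023.
2. S. Calzavara, L. Cazzaro, C. Lucchese, G. E. Pibiri. Verifiable boosted tree ensembles. IEEE S&P 2025.
3. S. Calzavara, L. Cazzaro, M. Cordy. Verifiability by typing for tree ensembles. arXiv:2612.09148.
4. A. Kantchelian, J. D. Tygar, A. D. Joseph. Evasion and hardening of tree ensemble classifiers. ICML 2016.
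5. I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC 2014; arXiv:1305.1979.
6. D. Moshkovitz, R. Raz. Two-query PCP with subconstant error. J. ACM, 2010.
7. R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.
8. P. Erdős. On a lemma of Littlewood and Offord. Bull. AMS, 1945.
9. C. McDiarmid. On the method of bounded differences. Surveys in Combinatorics, 1989.
10. L. Pitt, L. Valiant. Computational limitations on learning from examples. J. ACM, 1988.
11. S. Khot, R. Saket. On the hardness of learning intersections of two halfspaces. JCSS, 2011.
12. V. Feldman, V. Guruswami, P. Raghavendra, Y. Wu. Agnostic learning of monomials by halfspaces is hard. SIAM J. Comput., 2012.
13. C. Koch, C. Strassle, L.-Y. Tan. Superconstant inapproximability of decision tree learning. arXiv:2407.01402.
14. C. Koch, C. Strassle, L.-Y. Tan. Fast decision tree learning solves hard coding-theoretic problems. arXiv:2409.13096.
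15. C. Komusiewicz, P. Kunz, F. Sommer, M. Sorge. On computing optimal tree ensembles. ICML 2023.
16. H. Buhrman, R. de Wolf. Complexity measures and decision tree complexity: a survey. Theor. Comput. Sci., 2002.
17. Y. Peres. Noise stability of weighted majority. arXiv:math/0412377.
18. OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, 2026.
19. J. Håstad. Some optimal inapproximability results. J. ACM, 2001.
20. N. Bansal, N. Korula, V. Nagarajan, A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. Theory of Computing, 2012.

## Appendix A: Proof of Theorem 1

A *forest* is a constant plus a sum of real-valued trees on Boolean features. We assume that no path tests a feature twice. The *size* of a forest is its number of leaves. Its *load* is the largest number of trees that test the same feature on the same input. Neither quantity increases if we fix features, rescale, add a constant, or *cut* a node, that is, replace its subtree by a leaf.

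On $\{0,1\}^d$, a test with threshold outside $[0,1)$ has a fixed outcome and can be removed. At most $r$ points of $[0,1)$ have pairwise distances at least $1/r$. Hence **an ensemble with path spread at least $1/r$ is the sign of a forest of load at most $r$**, where $\mathrm{sign}(0)=+1$.

Write $\partial_fF=\frac12(F|_{f=1}-F|_{f=-1})$.

**Lemma 2.** *Partition the features into blocks. Let $F$ be a forest of load at most $r$ in which every path visits at most $h$ blocks. For each feature $f$, a deterministic adaptive procedure computes $\partial_fF$ by reading at most $2rh^2$ blocks, without using the value of $f$.*

*Proof.* For each leaf whose path tests $f$, form a *term*: the conjunction of the other conditions on that path. The derivative is a linear combination of the indicators of these terms. Every input satisfies at most $2r$ terms, at most $r$ for each value of $f$.

Call a term *open* if it is consistent with the blocks read so far and involves an unread block. In each round, choose a maximal family of open terms whose sets of unread blocks are pairwise disjoint, and read all these blocks. The terms of the family can be satisfied simultaneously, so there are at most $2r$ of them, and the round reads at most $2rh$ blocks. By maximality, every open term loses an unread block. After $h$ rounds the value of every term is known. ∎

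The next lemma shows that a forest cannot closely approximate the sign of a cell.

**Lemma 3.** *Suppose that $\mathrm{val}(\Gamma)\le1/(72g^4)$ and $s(2/3)^h\le1/(900g^2)$. Let $G$ be a forest on one cell, of load at most $r$ and size at most $s$, in which every path visits at most $h$ blocks. Then*
$$\Pr\Big[|G(\xi)-c|\ge\frac1{2g}\Big]\ge\frac1{100g}.$$

*Proof.* Put $\eta=1/(2g)$ and suppose that the conclusion fails.

*Step 1: a shallow tree for each block.* Obtain $\omega$ from $\xi$ by replacing each active block with an idle block that has a fresh uniform anchor. Then $\omega$ is independent of $e$, $c$, $z$, the active positions and their contents.

For a block $j$, let $\varphi_j(x)$ be the value of $\partial_{a_j}G$ on $\omega$ with $x_j$ replaced by $x$. Fix all other blocks of $G$ according to $\omega$, and cut the resulting trees at depth $h$. By Lemma 2 with single features as blocks, the derivative of this cut forest in $a_j$ is computed by a decision tree $\tau_j(x)$ of depth at most $L$. This tree depends only on $j$ and $\omega$.

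Let $j$ be active. Condition on $\omega$, $e$, $c$, the active positions and the anchors, and also on $z$ if $j\ne j_0$. The coordinates of $x_j$ are then independent. They are uniform if $j=j_0$, and in every case each value has probability at most $(1+1/g)/2\le2/3$. This has two consequences.

- **(a)** Each leaf of $\tau_j$ has at most $(1+1/g)^L<3$ times the probability it has under a uniform input.
- **(b)** $\Pr[\tau_j(x_j)\ne\varphi_j(x_j)]\le s(2/3)^{h-1}$, because at most $s$ nodes were cut, each below at least $h-1$ tests on $x_j$.

*Step 2: the active blocks act additively.* For active $j$, run the procedure of Lemma 2 for $\partial_{a_j}G$ on the input that defines $\varphi_j(x_j)$. It reads at most $L$ blocks. Given $e$, the row of $j_0$, $\omega$, $j$ and $x_j$, each other block is active with probability at most $1/M$. So the procedure reads another active block with probability at most $L/M$. If it reads none, then $\partial_{a_j}G=\varphi_j(x_j)$ whatever the other active blocks contain.

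Put $Z_j=a_j\tau_j(x_j)$. For $A\in\{P,Q\}$, let $\xi^A$ be $\xi$ with the anchors in $A$ negated and all $x_j$ unchanged. Negating these anchors one at a time gives
$$G(\xi)-G(\xi^A)=2\sum_{j\in A}Z_j,$$
except with probability at most $3g\big(L/M+s(2/3)^{h-1}\big)\le1/(100g)$.

Negating an anchor negates the ballot, so $(\xi^P,-c)$ and $(\xi^Q,c)$ both have the law of $(\xi,c)$. Our assumption on $G$ now gives
$$\Pr\Big[\Big|\sum_{j\in P}Z_j-c\Big|\ge\eta\Big]\le\frac3{100g},\qquad \Pr\Big[\Big|\sum_{j\in Q}Z_j\Big|\ge\eta\Big]\le\frac3{100g}.\tag{2}$$

*Step 3: block $j_0$ has a noticeable effect.* By the first bound in (2), with probability at least $1/2$ some $j\in P$ has $|Z_j|>\eta$. A uniform member of $P$ therefore has this property with probability at least $1/(2g)$. Such a member is uniform among the blocks of $v$, as is $j_0$. Since $x_{j_0}$ is uniform, (a) gives
$$\Pr[|Z_{j_0}|>\eta]\ge\frac1{6g}.$$

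*Step 4: the blocks of $u$ cannot cancel this effect.* Put $Y=\sum_{l=1}^gZ_{j_l}$. Consider a *decoupled* experiment that evaluates $\tau_{j_0}$ on a fresh uniform vector $x'$, and put $Z'=a_{j_0}\tau_{j_0}(x')$. The sign $a_{j_0}$ is uniform and independent of the pair $(\tau_{j_0}(x'),Y)$. For at least one of its values, $|Z'+Y|\ge|Z'|$. Hence
$$\Pr[|Z'+Y|>\eta]\ge\frac1{12g}.\tag{3}$$

Let $S_l\subseteq[R]$ be the set of coordinates read by $\tau_{j_l}$ in this experiment. A *collision* is the event that $S_0\cap\pi_e(S_l)\ne\varnothing$ for some $l\ge1$.

To bound its probability, fix $l$ and build a random labeling. Draw $\omega$. Each vertex of $V$ picks a uniform block of its own, and each vertex of $U$ picks a uniform block in its row $l$. The vertex runs the tree $\tau_j$ of that block on a fresh uniform input. Its label is a uniformly chosen coordinate among those read, or an arbitrary label if none is read.

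This labeling does not depend on $e$. Whenever the two sets of read coordinates meet under $\pi_e$, it satisfies $e$ with probability at least $L^{-2}$. So for a uniform edge they meet with probability at most $L^2\,\mathrm{val}(\Gamma)$. By (a) and a union bound over $l$,
$$\Pr[\text{collision}]\le3gL^2\,\mathrm{val}(\Gamma)\le\frac1{24g}.\tag{4}$$

Finally, return to the real experiment and fix $\omega$, $e$, the active positions and the anchors. Let *column* $i$ consist of $z_i$ and the entries of the ballots of $j_1,\dots,j_g$ at the coordinates $\pi_e^{-1}(i)$. The columns are independent.

Consider a tuple of leaves of $\tau_{j_0},\dots,\tau_{j_g}$ without a collision. The event of reaching the first leaf and the event of reaching all the others depend on disjoint sets of columns. The tuple therefore has the same probability in both experiments. By (3) and (4),
$$\Pr\Big[\Big|\sum_{j\in Q}Z_j\Big|>\eta\Big]\ge\frac1{24g}>\frac3{100g},$$
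which contradicts (2). ∎

We next use Erdős's Littlewood–Offord inequality [8]. If $|\alpha_1|,\dots,|\alpha_l|\ge\alpha>0$ and the signs are independent and uniform, then $\sum_i\pm\alpha_i$ lies in any given half-open interval of length $2\alpha$ with probability at most $\binom l{\lfloor l/2\rfloor}2^{-l}\le l^{-1/2}$.

**Lemma 4.** *Let $C,\Lambda$ be positive integers and let $\Phi:\{\pm1\}^K\to\mathbb R$. Suppose that each $\partial_i\Phi$ is computed by a decision tree of depth at most $\Lambda$ that does not read coordinate $i$. For uniform $\nu$, the expected number of indices $i$ with*
$$\partial_i\Phi(\nu)\ne0\quad\text{and}\quad|\Phi(\nu)|\le C\,|\partial_i\Phi(\nu)|\tag{5}$$
*is at most $6(C+1)\sqrt{\Lambda K}$.*

*Proof.* Let $A$ contain each index independently with probability $\rho=1/(2\Lambda)$. Call $i$ *clean* if $i\in A$ and the tree for $\partial_i\Phi$ reads no index of $A$ on input $\nu$. For every $\nu$ and $i$, this has probability at least $\rho(1-\rho\Lambda)=\rho/2$.

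The set of clean indices and their derivatives are determined by $A$ and the coordinates outside $A$. Fix these data, and also the coordinates in $A$ that are not clean. The clean coordinates remain uniform, and $\Phi$ is an affine function of them.

Order the nonzero coefficients of this function as $|\alpha_1|\ge|\alpha_2|\ge\cdots$. The interval $[-C|\alpha_l|,C|\alpha_l|]$ is covered by $C+1$ half-open intervals of length $2|\alpha_l|$. Applying the Littlewood–Offord inequality to the first $l$ coefficients shows that the $l$-th index satisfies (5) with probability at most $(C+1)/\sqrt l$.

The expected number of clean indices that satisfy (5) is thus at most $2(C+1)\,\mathbb E\sqrt{|A|}\le2(C+1)\sqrt{\rho K}$. Dividing by $\rho/2$ gives $4(C+1)\sqrt{2\Lambda K}$, which is within the stated bound. ∎

**Lemma 5.** *Suppose that $\mathrm{val}(\Gamma)\le1/(72g^4)$, $K\ge B$ and $s(2/3)^h\le1/K$. If $F$ is a forest of load at most $r$ and size at most $s$, then $\mathrm{sign}\,F$ has accuracy at most $1/2+B^2/\sqrt d$ on $\mathcal D_\Gamma$.*

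*Proof.* Since $B\ge2400g^4$, the numerical hypotheses of Lemma 3 hold. Treat each counterweight as a block of its own.

*Step 1: shortening the paths.* The counterweights of a sample are independent uniform bits. Negating all features of one block of a cell preserves the distribution. Consequently, any $h$ features from distinct blocks are independent and uniform.

Cut each path as soon as it has tested $h$ distinct blocks. This changes the accuracy by at most $s2^{-h}\le1/K$. From now on, $F$ is the cut forest and $H=\mathrm{sign}\,F$.

*Step 2: reduction to pivotal counterweights.* Put $D_j=\partial_{w_j}F(X)$, and call $j$ *pivotal* if $H(X^j)\ne H(X)$. A pivotal index satisfies $D_j\ne0$ and $|F(X)|\le2|D_j|$. Moreover,
$$\mathbb E[yH(X)]=-\mathbb E\Big[H(X)\,\frac1K\sum_jw_j\Big]\le\frac1{\sqrt K}.$$
Therefore
$$\Pr[H(X^J)=y]\le\frac12+\frac1{2\sqrt K}+\frac{\mathbb E[\#\text{pivotal}]}K.\tag{6}$$

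*Step 3: few counterweights find their own cell.* Call $j$ *exposed* if the procedure of Lemma 2 for $\partial_{w_j}F$, run on $X$, reads a block of cell $\mu(j)$. It reads blocks of at most $L$ cells.

Given $X$ and all the signs $c_i$, the index $\mu(j)$ is uniform among the cells of sign $-w_j$. The number of these cells equals the number of counterweights with value $w_j$. Summing over the counterweights of each of the two values gives $\mathbb E[\#\text{exposed}]\le2L$.

*Step 4: resampling a cell.* Let *unit* $j$ consist of $w_j$ and cell $\mu(j)$. Given $\mu$, the units are independent copies of $(-c,\xi)$. Obtain $X^{(j)}$ from $X$ by replacing unit $j$ with a fresh copy $(-c',\xi')$, and put $W_j=F(X^{(j)})-F(X)$. Call $j$ *noisy* if $W_j\ne0$ and $|F(X)|\le4g|W_j|$.

Fix $X$ and $\mu$ for which $j$ is pivotal and not exposed. The derivative in $w_j$ equals $D_j$ for every content of unit $j$. On that unit, we can thus write $F=D_jw_j+G(\xi)$, where $G=F|_{w_j=1}-D_j$. Hence
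$$W_j=D_j\Big(\frac{G(\xi')-F(X)}{D_j}-c'\Big).$$
Lemma 3 applies to the forest $(G-F(X))/D_j$. With probability at least $1/(100g)$ we have $|W_j|\ge|D_j|/(2g)$, and then $j$ is noisy. It follows that
$$\mathbb E[\#\text{pivotal}]\le2L+100g\,\mathbb E[\#\text{noisy}].\tag{7}$$

*Step 5: counting noisy indices.* The same experiment can be generated by drawing two candidates for each unit and then a uniform $\nu\in\{\pm1\}^K$. The bit $\nu_j$ selects the candidate used in $X$, and the other candidate is used in $X^{(j)}$.

Fix $\mu$ and the candidates. Every feature is now a function of a single bit $\nu_j$. After removing constant and repeated tests, $\Phi(\nu)=F(X)$ is a forest of depth at most $h$. Its load is at most $rB$, because a unit has $B$ features. By Lemma 2, its derivatives have decision trees of depth at most $2rBh^2\le gB$. Since $|W_j|=2|\partial_j\Phi(\nu)|$, Lemma 4 with $C=8g$ gives
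$$\mathbb E[\#\text{noisy}]\le6(8g+1)\sqrt{gBK}\le50g^{3/2}\sqrt{BK}.$$

By Step 1, (6) and (7), the accuracy of the original classifier exceeds $1/2$ by at most
$$\frac{1+2L}K+\frac1{2\sqrt K}+5000g^{5/2}\sqrt{\frac BK}\ \le\ 5001g^{5/2}\frac B{\sqrt d}\ \le\ \frac{B^2}{\sqrt d}.$$
The last inequality uses $g\ge3$ and $B\ge2400g^4$. ∎

**Proof of Theorem 1.** Suppose that a training algorithm as in the first statement exists. Take $\Gamma$ from Fact 1 with $C=4\kappa+21$, and set
$$r=\lceil(\log n)^{\kappa+1}\rceil,\qquad h=\lceil(\log n)^2\rceil,\qquad K=n^{\lceil7/\varepsilon\rceil}.$$
Let $s=d^{O(1)}$ bound the running time of the algorithm, and hence the size of its output. We have $g=O((\log n)^{\kappa+5})$ and $d=n^{O(1)}$. So for large $n$,
$$72g^4\le(\log n)^C,\qquad B\le n^3\le K,\qquad(\log d)^\kappa\le r,\qquad s(2/3)^h\le1/K.$$

The distribution $\mathcal D_\Gamma$ can be sampled in polynomial time, with exponentially small statistical error. We decide $\Gamma$ as follows.

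1. Run the training algorithm on $\mathcal D_\Gamma$ for at most $s$ steps.
2. Reject unless it outputs an ensemble of path spread at least $1/r$. This can be checked by intersecting the boxes of instances that reach each pair of nodes.
3. Use $O(d)$ fresh samples to estimate the accuracy within $1/\sqrt d$, with confidence $0.99$. Accept if the estimate is at least $1/2+(n^6+2)/\sqrt d$.

If $\mathrm{val}(\Gamma)=1$, the distribution is realizable by Lemma 1. Since $d^\varepsilon\ge n^7$, we accept with probability at least $0.6$. If the value is at most $(\log n)^{-C}$, Lemma 5 bounds the accuracy of every output that passes the check by $1/2+n^6/\sqrt d$. We then accept with probability at most $0.02$. Thus $\mathsf{NP}\subseteq\mathsf{BPP}$.

For the second statement, use Fact 2 with $\alpha=1-\varepsilon/3$. Keep $h$ and $K$, and set $r=\lceil2^{(\log n)^{1-\varepsilon/2}}\rceil$. For large $n$ we have $72g^4\le2^{(\log n)^\alpha}$, $B\le n^3$ and $2^{(\log d)^{1-\varepsilon}}\le r$. The rest of the argument is unchanged. ∎

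## Appendix B: Proof of Theorem 2

**Lemma 6.** *For samples from a realizable distribution, system (1) is feasible.*

*Proof.* Take a large-spread voting ensemble of depth at most two and accuracy 1. Remove its tests with thresholds outside $[0,1)$. Each feature now occurs in at most $r$ trees, so at most $rd$ trees are not leaves. Moving the remaining thresholds to $1/2$ changes no prediction on Boolean instances.

Let $\lambda_t$ be the multiplicity of $t$. Let $\beta$ be the total vote of the single-leaf trees, clipped to $[-rd-1,rd+1]$. Before clipping the margin is at least 1, and it remains so afterwards because the other trees contribute at most $rd$ in absolute value. ∎

Every solution of (1) satisfies $\sum_t\lambda_t\le rd$. Put $\gamma=1/(96r\Theta)$.

**Lemma 7.** *For large $d$, one rounding returns a large-spread voting ensemble. With probability at least $2\gamma$, its accuracy on the samples is at least $1/2+\gamma$.*

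*Proof.* We have $\sum_tp_t\le1/6$. A tree tests at most three features, so $q_t\le1/(2d)$ and $(1-q_t)^{d-1}\ge1/2$. All probabilities in the algorithm are therefore valid.

The survivors share no features. If there are $m$ of them, their total vote has the parity of $m$. The constant $\beta/(12r)+\zeta$ can thus be replaced, without changing any prediction, by an integer $b$ of the opposite parity with $|b|\le m+1$. Adding $|b|$ leaves that vote $\mathrm{sign}\,b$ gives a large-spread voting ensemble.

The expected number of surviving copies of $t$ is $dp_t/2=\lambda_t/(12r)$. So for each sample $(x,y)$, system (1) gives $\mathbb E[yS(x)]\ge\delta$, where $\delta=1/(12r)$. Put $N=yS(x)-\mathbb E[yS(x)]$, and note that $|N|\le2d$.

Emptying a slot removes at most one survivor. It creates at most three, because the new survivors are pairwise disjoint and all overlap the removed tree. Changing one slot together with its coin therefore changes $S(x)$ by at most 8. McDiarmid's inequality [9] says that a function of $d$ independent variables with differences at most 8 deviates from its mean by $u$ or more with probability at most $2\exp(-u^2/(32d))$. Hence $\Pr[|N|>\Theta/2]\le2d^{-3}$.

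Let $\mathrm{clip}$ denote truncation to $[-1,1]$. Averaging over $\zeta$ first,
$$\mathbb E\big[y\,\mathrm{sign}(S(x)+\zeta)\big]=\mathbb E\,\mathrm{clip}\frac{yS(x)}\Theta\ \ge\ \mathbb E\,\mathrm{clip}\frac{\delta+N}\Theta\ \ge\ \frac{\delta-2d^{-3}(2d+1)}\Theta\ \ge\ 4\gamma.$$
The last inequality has enough slack to allow finite precision in the random choices.

The average of $y\,\mathrm{sign}(S(x)+\zeta)$ over the samples is at most 1 and has mean at least $4\gamma$. It is therefore at least $2\gamma$ with probability at least $2\gamma$, which gives the stated accuracy. ∎

**Proof of Theorem 2.** For part 1, all $d$ roundings miss the bound of Lemma 7 with probability at most $(1-2\gamma)^d=o(1)$. The output belongs to a fixed family of $2^{O(d\log d)}$ ensembles. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the $d^5$ samples estimate the accuracy of every member within $1/d$. The output then has accuracy at least
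$$\frac12+\gamma-\frac1d=\frac12+\Omega\Big(\frac1{\sqrt{d\log d}}\Big).$$

For part 2, put $A=|\mathcal T|+3$. Take $\lfloor A\lambda_t\rfloor$ copies of each tree $t$, together with leaves whose votes sum to $\lfloor A\beta\rfloor$. Every sample has margin at least $A-(|\mathcal T|+1)=2$, so we can add one more leaf if the number of trees is even. The result has $O(d^4)$ trees, classifies every sample correctly, and belongs to a fixed family of $2^{O(d^3\log d)}$ ensembles. The probability that some member with error above $1/d$ fits all the samples is at most $2^{O(d^3\log d)}e^{-d^4}=o(1)$.

Both outputs use only the threshold $1/2$, so their robustness equals their accuracy. ∎
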